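# Near-Optimal Rates for Jointly Trained Collaborating Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborating Networks (CN) estimate a conditional distribution with two functions. A CDF network $g$ is trained by cross-entropy at thresholds proposed by a network $f$, while $f$ is trained to invert $g$. The existing consistency theorem freezes the thresholds, discards the tails and gives no rate. We analyze the joint scheme itself. An exact identity shows that, for every dataset, the two losses define a convex–concave game in function space. We then prove a finite-sample risk bound that holds simultaneously for all pairs $(g,f)$, with no restriction on the complexity of $f$, no truncation and no moment assumption. At fixed points the bound is optimal up to a logarithm. It involves only the complexity of slices of $g$, so a monotone network can attain the rate exponent of mean regression out of sample. In contrast, there is a class of finite pseudo-dimension on which every frozen continuous $f$ incurs constant worst-case risk.

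## 1 Introduction

A prediction interval is useful for a decision only if it has the right coverage for the case at hand. Producing such intervals at every level amounts to estimating a conditional distribution, whose location and scale may vary widely with the covariates.

Zhou, Li, Wu and Carlson (2021) proposed Collaborating Networks for this task. The network $g$ learns to predict whether the outcome falls below a threshold, and the network $f$ places the thresholds at the quantiles of $g$. Their main theorem states that the fitted $g$ is consistent. Its proof draws the thresholds from a fixed law, on a range where all candidate CDFs are bounded away from 0 and 1. It therefore does not cover the collaboration. In the joint scheme, $g$ chooses the points at which it is tested, and it does so using the training outcomes.

We show that this feedback is statistically harmless. Theorem 3 bounds the risk of any $g$ by the optimization errors of the two networks plus
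$$\epsilon^2\log(1/\epsilon)+\frac{S\{D\log n+\log(1/\delta)\}}{n}.$$
Here $\epsilon$ is an approximation error, $D$ is the pseudo-dimension of a slice of the model, and $S$ is an overlap factor. One may take $S=1$ when $D$ is the pseudo-dimension of the whole model. We also show that pairs with sufficiently small optimization error exist, and that the term $SD/n$ is necessary.

Section 4 gives the theory. Section 5 compares learned and frozen thresholds and derives rates for networks. The appendices contain the remaining proofs.

## 2 Related Work

Regressing threshold indicators on covariates goes back to Foresi and Peracchi (1995). With one externally drawn threshold per observation, the cross-entropy is the current status likelihood. Rates in that setting are known (van de Geer, 1993), also with covariates (Plancade, 2011). Zhou, Carson and Carlson (2022) extend CN to potential outcomes, replace $f$ by a fixed threshold law, and prove consistency. We know of no earlier statistical guarantee for the joint scheme.

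The closest rates for neural networks concern other estimators. Madrid Padilla, Madrid Padilla and Chatterjee (2025) fit one network per threshold. Under hierarchical composition they obtain the regression rate times $\log^4 n$ for the in-sample squared error. Ren, Madrid Padilla and Madrid Padilla (2026) also fit $m$ nested events jointly under a monotonicity constraint. Their bound is in-sample, and for a chain of thresholds its stochastic term carries the factor $(m+1)/2$.

Chai, Fan and Gu (2026) prove out-of-sample bounds for an energy-distance estimator with bounded outcomes. Their rates assume smoothness of the quantile function jointly in the covariates and the level, so the level counts as an additional variable. Our Corollary 6 has the exponent of the first of these papers for a single monotone CDF, out of sample and in a tail-weighted loss. It pays a factor $\log m$ for monotonicity and needs neither bounded outcomes nor smooth quantiles.

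Several ingredients are borrowed. Proposition 1 is a pathwise, cross-entropy analogue of the classical identity $\int(g-h)^2dg=\int(g-h)^2dh$. The gap function is that of Nikaidô and Isoda (1955). Minimizing it resembles $\rho$-estimation (Baraud and Birgé, 2018), which works with densities. We use offset symmetrization (Liang, Rakhlin and Sridharan, 2015) and bracketed likelihood ratios (Wong and Shen, 1995). Building monotone sequences by dyadic recursion appears in Hjort and Walker (2009).

## 3 Preliminaries

### 3.1 Notation

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathcal X\times\mathbb R$, with $n\ge2$, and let $P_n$ denote the sample mean. A *conditional CDF* is a measurable $g:\mathbb R\times\mathcal X\to[0,1]$ such that each $g(\cdot,x)$ is a continuous distribution function. We assume that $F(z,x)=\mathbb P(Y\le z\mid X=x)$ is one. Write $g^{-1}(q,x)=\inf\{z:g(z,x)\ge q\}$. Integrals against $dg$ are taken in $z$ at fixed $x$, and we often suppress $x$. Put $I_y(z)=1\{y<z\}$ and
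$$\ell(b,a)=-b\log a-(1-b)\log(1-a),$$
$$\Psi(a,b)=a\log\frac ab-a+b,\qquad \mathrm{kl}(a,b)=\Psi(a,b)+\Psi(1-a,1-b).$$
Recall that $0\le\Psi(a,b)\le(a-b)^2/b$. Our risk is
$$R(g)=\mathbb E\,\mathrm{kl}\big(g(Y,X),F(Y,X)\big)=\mathbb E\int \mathrm{kl}(g,F)\,dF .$$
For continuous distribution functions,
$$\sup_z|g-h|^3\le3\int(g-h)^2dh\le\frac32\int\mathrm{kl}(g,h)\,dh. \tag{1}$$
The second inequality is Pinsker's. For the first, if $g(z)-h(z)=a>0$, then $g-h\ge a-(h-h(z))$ to the right of $z$, and the other sign is symmetric. Hence $R(g)\to0$ implies convergence in $L_2$ under every threshold law, which is the distance used by Zhou et al. (2021).

The pseudo-dimension of a function class is the VC dimension of its subgraphs. The letter $C$ denotes universal constants unless stated otherwise. Suprema are assumed jointly measurable in the data and any auxiliary index.

### 3.2 Approximation Classes

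Let $\mathcal G$ be a class of conditional CDFs, not necessarily convex.

**Condition 1.** There are a nonrandom $h\in\mathcal G$ and $\epsilon\in[0,1/3]$ with $|F-h|\le\min\{\epsilon,h,1-h\}$ everywhere.

**Condition 2.** There are $S,D\ge1$ and measurable maps $\zeta:(0,1)\times\mathcal X\to\mathbb R$ and $w:(0,1)\times\mathcal X\to[0,S]$ such that:

1. For each $x$, the image of the measure $w(\omega,x)\,d\omega$ under $\zeta(\cdot,x)$ has distribution function $h(\cdot,x)$.
2. For each $\omega$, the *slice* $\{x\mapsto g(\zeta(\omega,x),x):g\in\mathcal G\}$ has pseudo-dimension at most $D$.

The estimator does not use $h$, $\zeta$ or $w$. If $F\in\mathcal G$, Condition 1 holds with $\epsilon=0$. If $\mathcal G$ has pseudo-dimension $D$ as a class of functions of $(z,x)$, Condition 2 holds with $\zeta=h^{-1}$ and $w=S=1$. Taking $\zeta$ independent of $x$ instead constrains only the sections $g(z,\cdot)$, and allows unlimited complexity in $z$.

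## 4 Joint Learning of the Two Functions

The CN algorithm redraws $q\sim\mathrm{Unif}(0,1)$ at every step. Its empirical $g$-loss and $f$-loss are therefore
$$L_n(g,f)=P_n\int_0^1\ell\big(1\{Y<f(q,X)\},\,g(f(q,X),X)\big)\,dq,$$
$$Q_n(g,f)=P_n\int_0^1\big(q-g(f(q,X),X)\big)^2dq .$$
We omit the moment constraints that the original algorithm uses for stabilization. The optimization error of $f$ is $Q_n(g,f)$, and that of $g$ is
$$\mathrm{gap}_n(g,f)=L_n(g,f)-\inf_{g'\in\mathcal G}L_n(g',f).$$
Since $Q_n(g,g^{-1})=0$, we call $g$ a *fixed point* if $\mathrm{gap}_n(g,g^{-1})=0$. Finally, put
$$\Gamma_n(g,g')=L_n(g,g^{-1})-L_n(g',g^{-1})=P_n\int\{\ell(I_Y,g)-\ell(I_Y,g')\}\,dg .$$

### 4.1 Theoretical Results

The difficulty is the data-dependent integrator $dg$. The following identity removes it.

**Proposition 1.** *Let $g,h$ be continuous distribution functions and let $0<h(y)<1$. Then*
$$\int\{\ell(I_y,g)-\ell(I_y,h)\}\,dg=\mathrm{kl}(g(y),h(y))+\int\frac{(h-I_y)(g-h)}{h(1-h)}\,dh. \tag{2}$$
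*Moreover,*
$$\int\mathrm{kl}(h,g)\,dg=\int\mathrm{kl}(g,h)\,dh. \tag{3}$$

**Proof.** On $[y,\infty)$ the function $h$ is bounded away from zero. Change of variables gives $d(g\log g-g)=\log g\,dg$, and integration by parts gives $d(g\log h)=\log h\,dg+(g/h)\,dh$. Thus $d\Psi(g,h)=\log(g/h)\,dg-\frac{g-h}{h}\,dh$. Since $\Psi(1,1)=0$,
$$\int_y^\infty\log\frac hg\,dg=\Psi(g(y),h(y))-\int_y^\infty\frac{g-h}{h}\,dh .$$
The same argument for $1-g$ and $1-h$ gives
$$\int_{-\infty}^y\log\frac{1-h}{1-g}\,dg=\Psi(1-g(y),1-h(y))+\int_{-\infty}^y\frac{g-h}{1-h}\,dh .$$
Adding proves (2). For (3), integrate (2) against $dh(y)$. The last term has mean zero by Fubini's theorem, which applies because $|h-I_y|/\{h(1-h)\}$ has mean 2. ∎

By (3),
$$R(g)=\mathbb E\int_0^1\mathrm{kl}\big(\mathbb P\{Y\le g^{-1}(q,X)\mid X\},\,q\big)\,dq .$$
So $R$ measures both the error of $g$ and the conditional miscalibration of its inverse. Identity (2) also determines the geometry of the game.

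**Proposition 2.** *Suppose $\mathcal G$ is convex and $0<g(Y_i,X_i)<1$ for all $g\in\mathcal G$ and all $i$. Then $\Gamma_n$ is convex in its first argument and concave in its second. Any two fixed points agree at $(z,X_i)$ for every $z$ and $i$. If $\mathcal G$ is the convex hull of finitely many functions, a fixed point exists.*

The main theorem does not need convexity.

**Theorem 3.** *Assume Conditions 1 and 2, let $\delta\in(0,1)$, and put*
$$r_n=\epsilon^2\log(1/\epsilon)+\frac{S\{D\log n+\log(1/\delta)\}}{n}.$$
*With probability at least $1-\delta$, both of the following hold.*

1. *For every $g\in\mathcal G$ and every measurable $f:(0,1)\times\mathcal X\to\mathbb R$,*
$$R(g)\le C\big\{\mathrm{gap}_n(g,f)+Q_n(g,f)^{1/3}\log(n/\delta)+r_n\big\}.$$
2. *$\mathrm{gap}_n(h,h^{-1})\le Cr_n$.*

*In particular, $R(\hat g)\le Cr_n$ for every fixed point $\hat g$, and for every $\hat g$ that minimizes $\mathrm{gap}_n(g,g^{-1})$ over $\mathcal G$ to within $r_n$.*

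**Sketch of Theorem 3.** Identity (2) replaces $dg$ by the nonrandom $dh$, but two obstacles remain. Its first term evaluates $g$ at the observed outcomes, which lie on different slices. Its second term has an unbounded weight in the tails. Using the monotonicity of $g$, we bound their sum from below by an integral of losses that each involve one slice and have exponential moments. Jensen's inequality then combines the slices without a union bound. Appendix A gives the full proof.

The stochastic term cannot be improved beyond its logarithm.

**Proposition 4.** *For all integers $S,D,n\ge1$ there are a law of $X$ and a finite class $\mathcal G$ with the following properties. Every $F\in\mathcal G$ satisfies Conditions 1 and 2 with parameters $(\epsilon,S,D)$ equal to $(0,2S,D)$. Every estimator $\hat g$ satisfies*
$$\max_{F\in\mathcal G}\mathbb E R(\hat g)\ge\tfrac1{288}\min\{1,SD/n\}.$$

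## 5 Results for Specific Models

### 5.1 Learned versus Frozen Thresholds

Zhou et al. (2021) found in simulations that learning $f$ helps in finite samples. The difference can be as large as a constant against $(\log n)/n$.

**Proposition 5.** *Let $X$ be uniform on $\{0,1\}$. There are $c>0$ and a class $\mathcal G$ of finite pseudo-dimension with the following property. For every $n$ and every nonrandom $f$ continuous in $q$, there is $F\in\mathcal G$ such that, with probability at least $1/5$,*
$$\inf\{L_n(g,f):g\in\mathcal G,\ R(g)<c\}>\inf_{g\in\mathcal G}L_n(g,f).$$

On this event, every sufficiently accurate minimizer of the frozen loss has risk at least $c$. On the same class, Theorem 3 gives the joint scheme risk $O(\log(n/\delta)/n)$, uniformly in $F$.

### 5.2 Rates for Monotone Networks

Let $\mathcal H$ be a class of real functions on $\mathcal X$ that is closed under affine maps of the output, and let $m=2^k$. Given *heads* $a_1,\dots,a_{m-1}\in\mathcal H$, set $\tilde a_0=0$ and $\tilde a_m=1$. Bisect $[0,m]$ recursively, and at the midpoint $j$ of each interval $[l,r]$ put
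$$\tilde a_j=\operatorname{median}(\tilde a_l,a_j,\tilde a_r).$$
Then $\tilde a_0\le\dots\le\tilde a_m$. Let $A(\cdot,x)$ interpolate the points $(j/m,\tilde a_j(x))$ linearly. The class $\mathcal G(\mathcal H,m)$ consists of all functions $A(\tau(z),x)$, where the heads and the continuous distribution function $\tau$ are free. Each section of such a function uses only $k$ heads.

A *hierarchical composition model* on $[0,1]^d$ is a fixed finite tree whose leaves are coordinates of $x$. Each internal node has some number $M$ of children and a smoothness $p\ge1$. It applies a function on $\mathbb R^M$ whose Hölder-$p$ norm, including lower-order terms, is at most a fixed constant. Let $\alpha$ be the minimum of $p/M$ over the internal nodes.

**Corollary 6.** *Let $X$ have any law on $[0,1]^d$, let $\delta=1/n$, and let $n$ be large enough.*

*(a) Suppose every section $F(z,\cdot)$ belongs to one hierarchical composition model. Suppose also that $dF(\cdot,x)\le S_0\,d\tau$ for all $x$ and some unknown continuous distribution function $\tau$. For suitable $m$ and ReLU heads $\mathcal H$, Theorem 3 applies to $\mathcal G(\mathcal H,m)$ with*
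$$r_n=O\big(n^{-2\alpha/(2\alpha+1)}\log^3n\big).$$

*(b) Suppose only that the sections lie in a fixed Hölder-$p$ ball, $p>0$. Use the construction separately on each cube of a suitable grid, with polynomial heads. Then Theorem 3 applies with*
$$r_n=O\big(n^{-2p/(2p+d)}\log^4n\big).$$

*The implied constants depend only on the smoothness model and, in (a), on $S_0$. The classes depend only on these and on $n$.*

The domination in (a) holds whenever the conditional densities have an integrable envelope, however heavy its tails. Part (b) assumes nothing in the outcome direction except continuity. With $p=1$, it covers the Lipschitz distributions considered by Zhou et al. (2021).

## 6 Discussion and Conclusion

We have extended the consistency theorem for CN to a finite-sample theorem for the jointly trained pair, valid over the whole outcome range. Learning the thresholds costs at most a logarithm relative to the minimax bound, and on some classes it is necessary for uniform consistency.

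The results are statistical. We do not show that gradient descent on a nonconvex architecture reaches a small gap. The universal constant produced by the proof is very large, and we do not claim that the logarithms or the exponent $1/3$ on the $f$-loss are sharp.

## Appendix A. Proof of Theorem 3

Put $U=h(Y,X)$. Since $\{U<u\}=\{Y<h^{-1}(u,X)\}$, Condition 1 gives
$$|\mathbb P(U<u\mid X)-u|\le\min\{\epsilon,u,1-u\},\qquad 0<u<1. \tag{4}$$
So $0<U<1$ almost surely. With probability at least $1-\delta/6$,
$$\Lambda:=\max_i\log\frac1{\min(U_i,1-U_i)}\le\log(24n/\delta). \tag{5}$$
Let $\beta(u)=\min\{\epsilon,\epsilon^2/(u(1-u))\}$. Then
$$\int_0^1\beta\le2\int_0^1\min\{\epsilon,\epsilon^2/u\}\,du\le4\epsilon^2\log(1/\epsilon).$$

### A.1 A Lower Bound That Uses One Slice at a Time

Fix $K=e^{41}$. For $0<u<1$ and $u\le v\le1$, put $\Delta=v-u$ and
$$\lambda(v,u)=\log\min\Big\{\frac vu,K\Big\}+\frac{\Delta}{1-u},\qquad \rho(v,u)=\Delta\lambda(v,u),\qquad b=\frac{\min(v,Ku)-u}{u(1-u)}.$$
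For $0<s<1$, define
$$\phi(v,u,s)=\frac\lambda5\,1\Big\{u\le s<\frac{u+v}2\Big\}+b\,\big(u-1\{s<u\}\big)-K\log\frac us\;1\{s<u,\ v>Ku\}.$$

**Lemma 7.** *Let $G:(0,1)\to(0,1]$ be nondecreasing with $G(u)\ge u$. For every $s\in(0,1)$,*
$$\mathrm{kl}(G(s),s)+\int_0^1\frac{u-1\{s<u\}}{u(1-u)}\,(G(u)-u)\,du\ \ge\int_0^1\phi(G(u),u,s)\,du. \tag{6}$$
*Moreover,*
$$\int_0^1\mathrm{kl}(G(u),u)\,du\le2\int_0^1\rho(G(u),u)\,du. \tag{7}$$

**Proof.** For $v\ge u$,
$$\mathrm{kl}(v,u)=\int_u^v\log\frac tu\,dt+\int_u^v\log\frac{1-u}{1-t}\,dt\ \ge\ \frac\Delta2\log\frac vu+\frac{\Delta^2}{2(1-u)}. \tag{8}$$
The inequality uses concavity of the first integrand and the lower bound $(t-u)/(1-u)$ for the second.

Consider the first term of $\phi$. Let $V=G(s)$ and $a=V-s$. If $u\le s<(u+G(u))/2$, then $G(u)\le V$ and $u>s-a$. For such $u$,
$$\lambda(G(u),u)\le\log\frac Vs+\log\frac su+\frac{2a}{1-s}.$$
With $a'=\min(a,s)$,
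$$\int_{s-a'}^s\log\frac su\,du=\Psi(s-a',s)\le a\min\Big\{\frac as,1\Big\}\le\frac{3a}2\log\frac Vs .$$
So the first term of $\phi$ integrates to at most $\frac a2\log\frac Vs+\frac{2a^2}{5(1-s)}$. By (8), this is at most $\mathrm{kl}(V,s)$.

Next write $G(u)-u=u(1-u)b+(G(u)-Ku)_+$. The first summand produces the second term of $\phi$. The second contributes at least $-\int_s^1(G(u)-Ku)_+\,du/u$ to the left side of (6). Now $(G(u)-Ku)_+$ is $K$ times the length of $\{t:u<t<G(u)/K\}$, and every such $t$ satisfies $G(t)>Kt$. Hence
$$\int_s^1\frac{(G(u)-Ku)_+}{u}\,du\le K\int_s^1\log\frac ts\;1\{G(t)>Kt\}\,dt .$$
This proves (6).

For (7), the second integral in (8) equals $\Psi(1-v,1-u)\le\Delta^2/(1-u)$. The first contributes $\iint_{u<t<G(u)}\log(t/u)\,du\,dt$. For fixed $t$, the range of $u$ is empty or an interval with right endpoint $t$. Truncating the integrand at $\log K$ changes nothing unless this interval extends below $t/K$. In that case truncation removes at most $t/K$ and leaves at least $\int_{t/e}^t\log(t/u)\,du=(1-2/e)t$. So truncation loses at most a factor 2. The truncated integrand is at most $\log\min\{G(u)/u,K\}$, which gives (7). ∎

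**Lemma 8.** *There are universal $\theta_0,C_1>0$ such that, if the law of $U$ satisfies (4) and $0\le\theta\le\theta_0$,*
$$\mathbb E\exp\big[\theta\{\rho(v,u)/80-C_1\beta(u)-\phi(v,u,U)\}\big]\le1 .$$

**Proof.** We have $\lambda\le K$ and $b\le K$. Also $b\le K\lambda$, because $r-1\le K\log r$ on $[1,K]$. Further,
$$2K\lambda\epsilon\le\rho/40+C\beta(u). \tag{9}$$
Indeed, this is immediate if $\Delta\ge80K\epsilon$. Otherwise $\lambda\le\min\{K,\Delta/(u(1-u))\}$ gives $\lambda\epsilon\le80K\beta(u)$.

By (4), the first term of $\phi$ has mean at least $\frac\lambda5(\frac\Delta2-2\epsilon)$, and the second has mean at least $-K\lambda\epsilon$. With $T=\log(u/U)$, (4) also gives
$$\mathbb P(T>t)\le2ue^{-t},\qquad t\ge0. \tag{10}$$
If $v>Ku$, then $\rho\ge41(K-1)u$, so the third term has mean at least $-2Ku\ge-\rho/20$. Otherwise it vanishes. Together with (9), these bounds give
$$\mathbb E\phi\ge\rho/40-C\beta(u).$$

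Now let $\theta\le1/(2K)$. Off the event $\{U<u,\ v>Ku\}$, only the first two terms are present and $e^{\theta|\phi|}\le e$. By (4), their second moments are at most $K\lambda(\Delta/2+2\epsilon)$ and $2b^2u(1-u)\le2K\rho$, respectively. On the event, $|\phi|\le K(1+T)$. By (10), its contribution to $\mathbb E\phi^2e^{\theta|\phi|}$ is at most $Cu\le C\rho$. Using (9) again,
$$\mathbb E\phi^2e^{\theta|\phi|}\le C\{\rho+\beta(u)\}.$$
Since $e^{-a}\le1-a+a^2e^{|a|}/2$, a small enough universal $\theta_0$ gives $\mathbb Ee^{-\theta\phi}\le1-\theta\{\rho/80-C_1\beta(u)\}$. The claim follows from $1-a\le e^{-a}$. ∎

### A.2 The Uniform Bound

By (2), $\Gamma_n(g,h)=P_n\gamma_g^++P_n\gamma_g^-$, where
$$\gamma_g^+=\mathrm{kl}\big(\max\{g(Y,X),U\},U\big)+\int\frac{(h-I_Y)(g-h)_+}{h(1-h)}\,dh .$$
The term $\gamma_g^-$ is the same expression after the reflection $Y\mapsto-Y$, $g(z)\mapsto1-g(-z)$, applied also to $h$. The reflection preserves Conditions 1 and 2, so it suffices to treat $\gamma^+_g$.

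**Rounding.** Let $\underline g=\lfloor ng\rfloor/n$ and $G(u,x)=\max\{u,\underline g(h^{-1}(u,x),x)\}$. Since $h^{-1}(U,X)\le Y$, we have $U\le G(U,X)\le\max\{g(Y,X),U\}$. Substitute $z=h^{-1}(u)$ in the integral defining $\gamma_g^+$. Rounding increases this integral by at most $n^{-1}\log(1/U)$. So (6) gives
$$\gamma_g^+\ge\int_0^1\phi(G(u,X),u,U)\,du-\frac1n\log\frac1U. \tag{11}$$
By the integral formula in (8), increasing $v\ge u$ by at most $1/n$ increases $\mathrm{kl}(v,u)$ by at most $\{\log(1/u)+1+\log n\}/n$. So (7) gives
$$\int\mathrm{kl}(\max\{g,h\},h)\,dh\le2\bar\rho_g(x)+\frac{2+\log n}n,\qquad \bar\rho_g(x):=\int_0^1\rho(G(u,x),u)\,du. \tag{12}$$

**One slice.** Fix $\omega$ and write
$$w=w(\omega,X),\qquad u=h(\zeta(\omega,X),X),\qquad v_g=\max\{u,\underline g(\zeta(\omega,X),X)\}.$$
Put $\rho_g=\rho(v_g,u)$ and $\phi_g=\phi(v_g,u,U)$. We may set $w=0$ where $u\in\{0,1\}$ and read the corresponding terms as zero. By Condition 2, $\int_0^1w\rho_g\,d\omega=\bar\rho_g(X)$, and $\int_0^1w\phi_g\,d\omega$ is the integral in (11).

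On any $2n$ covariate values, a rounded slice is determined by $2n^2$ comparisons with the levels $j/n$. By Sauer's lemma, it has at most $N=(2n^2+1)^D$ patterns. Define
$$Z_1(\omega)=\frac{n\theta_0}S\sup_gP_n\big[w\{\rho_g/80-C_1\beta(u)-\phi_g\}\big],$$
$$Z_2(\omega)=\frac n{2SK}\sup_g\big\{\mathbb E[w\rho_g]-3P_n[w\rho_g]\big\}.$$
Condition on the covariates, apply Lemma 8 to observation $i$ with $\theta=\theta_0w(\omega,X_i)/S$, and sum over patterns. This gives $\mathbb Ee^{Z_1}\le N$.

For $Z_2$, let $a_i,a_i'\in[0,1]$ be the values of $w\rho_g/(SK)$ at $X_i$ and at an independent copy $X_i'$. Jensen's inequality and symmetrization with independent signs $\sigma_i$ give
$$\mathbb Ee^{Z_2}\le\mathbb E\sup_g\exp\sum_i\Big\{\sigma_i(a_i'-a_i)-\frac{a_i'+a_i}2\Big\}\le N.$$
The last step sums over patterns and uses $\cosh t\le e^{t^2/2}$ and $(a'-a)^2\le a'+a$.

**Combining the slices.** By Jensen's inequality, $\mathbb E\exp\int_0^1Z_j\,d\omega\le N$. So each of the bounds
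$$\int_0^1Z_j(\omega)\,d\omega\le\log(6N/\delta) \tag{13}$$
fails with probability at most $\delta/6$. On these two events and (5), inequality (11) gives, for all $g$,
$$\mathbb E\bar\rho_g\le3P_n\bar\rho_g+Cr_n\le240\,P_n\gamma_g^++Cr_n .$$
Apply (12) and add the reflected bound. With probability at least $1-5\delta/6$, (5) holds and
$$\mathbb E\int\mathrm{kl}(g,h)\,dh\le480\,\Gamma_n(g,h)+Cr_n\qquad\text{for all }g\in\mathcal G. \tag{14}$$

### A.3 From the Comparator to the Truth

Fix $(z,x)$ with $0<g<1$. We claim that
$$\Psi(F,g)\le9\Psi(h,g)+3\beta(g). \tag{15}$$
If $h=0$, then $F=0$ and this is trivial. Otherwise write $F=h(1+a)$ with $|a|\le1$, and let $t=\log(h/g)$. Then
$$\Psi(F,g)=\Psi(h,g)+\Psi(F,h)+hat,\qquad \Psi(h,g)=h(t-1+e^{-t}).$$
Maximizing over $t$ gives $at-2(t-1+e^{-t})\le2\Psi(1-a/2,1)\le a^2/2$. Since $\Psi(F,h)\le ha^2$, we obtain $\Psi(F,g)\le3\Psi(h,g)+\frac32ha^2$.

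Condition 1 gives $ha^2\le\min\{h,\epsilon,\epsilon^2/h\}$. If $g\le2h$, this is at most $2\beta(g)$. If $g>2h$, it is at most $4\Psi(h,g)$, because $\Psi(h,g)\ge(1-\log2)h$. This proves (15).

Add the same bound for the complements, integrate against $dg$, and apply (3) on both sides. With (14), this gives
$$R(g)\le9\,\mathbb E\int\mathrm{kl}(g,h)\,dh+6\int_0^1\beta\le4320\,\Gamma_n(g,h)+Cr_n. \tag{16}$$

### A.4 Inexact Inversion

Fix $g$, $f$ and an observation $i$. Let $H$ be the distribution function of $f(q,X_i)$ for uniform $q$, and let $Q^{(i)}$ be the $f$-loss of this observation.

Suppose $H(z)-g(z)=a>0$. The set $\{q:f(q)\le z\}$ has measure $g(z)+a$, and $g(f(q))\le g(z)$ on it. Hence $Q^{(i)}\ge a^3/3$. The other sign is symmetric. So the masses that $H$ and $g$ give to any interval differ by at most $2\kappa_i$, where $\kappa_i=(3Q^{(i)})^{1/3}$.

The functions $\ell(I_{Y_i},h)$ and $\ell(I_{Y_i},g)$ are nondecreasing up to $Y_i$ and nonincreasing afterwards, so their superlevel sets are intervals. The first is bounded by $\Lambda$. The second exceeds $t$ on a set of $dg$-mass at most $2e^{-t}$. Integrating over levels gives
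$$\int\ell(I_{Y_i},h)\,dH\le\int\ell(I_{Y_i},h)\,dg+2\kappa_i\Lambda,$$
$$\int\ell(I_{Y_i},g)\,dg\le\int\ell(I_{Y_i},g)\,dH+2\kappa_i\log n+2/n .$$
Averaging over $i$ and using concavity of the cube root,
$$\Gamma_n(g,h)\le\mathrm{gap}_n(g,f)+2\{3Q_n(g,f)\}^{1/3}(\Lambda+\log n)+2/n .$$
With (5) and (16), this proves the first assertion.

### A.5 The Gap of the Comparator

Fix $\omega$, evaluate all functions at $(\zeta(\omega,X),X)$, and let $I=1\{Y<\zeta(\omega,X)\}$. Put
$$p(1)=u,\quad p(0)=1-u,\qquad p_g(1)=\underline g+1/n,\quad p_g(0)=1-\underline g .$$
Then $\ell(I,h)-\ell(I,g)\le\log\{p_g(I)/p(I)\}$. By the Cauchy–Schwarz inequality and Condition 1,
$$\mathbb E\Big[\sqrt{p_g(I)/p(I)}\,\Big|\,X\Big]\le\Big\{\Big(1+\frac1n\Big)\Big(1+\frac{(F-u)^2}{u(1-u)}\Big)\Big\}^{1/2}\le\exp\Big\{\frac1{2n}+\beta(u)\Big\}.$$
Apply Jensen's inequality to the power $w/S\le1$ and sum over patterns. This shows that
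$$Z_3(\omega)=\frac n{2S}\sup_gP_n\Big[w\Big\{\log\frac{p_g(I)}{p(I)}-\frac1n-2\beta(u)\Big\}\Big]$$
satisfies $\mathbb Ee^{Z_3}\le N$. So (13) holds for $j=3$ outside an event of probability $\delta/6$. By Condition 2, it implies $\mathrm{gap}_n(h,h^{-1})=\sup_g\Gamma_n(h,g)\le Cr_n$. The total failure probability is at most $\delta$. ∎

## Appendix B. Proofs of the Remaining Results

**Proof of Proposition 2.** The right side of (2) is convex in $g$, and the left side is concave in $h$. This proves the first claim.

Let $g$ and $g'$ be fixed points. The right derivative of $t\mapsto L_n(g'+t(g-g'),g'^{-1})$ at zero is nonnegative. We may differentiate under the integral, because the arguments of the logarithms stay bounded away from zero for $t\le1/2$. This derivative is the sample mean of the last term of (2), with $g'$ in place of $h$. Hence $\Gamma_n(g,g')\ge0$, so $g'$ also minimizes $L_n(\cdot,g^{-1})$. Strict convexity of $\ell(b,\cdot)$ forces $g'(\cdot,X_i)=g(\cdot,X_i)$ almost everywhere for $dg(\cdot,X_i)$. By (1), they agree everywhere.

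On a finite convex hull, $\Gamma_n$ is continuous in the mixture weights by (2) and dominated convergence. The minimax theorem for continuous convex–concave functions on compact convex sets gives
$$\min_g\max_{g'}\Gamma_n(g,g')=\max_{g'}\min_g\Gamma_n(g,g')\le\max_{g'}\Gamma_n(g',g')=0 .$$
A minimizer on the left is a fixed point. ∎

**Proof of Proposition 4.** Let $X$ be uniform on $\{1,\dots,S\}\times\{1,\dots,D\}$, and put $\eta^2=\frac16\min\{1,SD/n\}$. Index $\mathcal G$ by signs $(\sigma_x)$. Given $X=x=(a,j)$, let $Y-a$ have density $1+\sigma_x\eta$ on $[0,\frac12]$ and $1-\sigma_x\eta$ on $(\frac12,1]$.

Take $\zeta(\omega,x)=1+S\omega$, so that $w\le2S$. At each $z$ the members of $\mathcal G$ differ on at most $D$ covariate values. Thus Condition 2 holds.

The two possible CDFs at $x$ have squared $L_2(dz)$ distance $\eta^2/3$ on $[a,a+1]$. Let $\hat\sigma_x$ select the one closer to $\hat g(\cdot,x)$. The densities exceed $1/2$, so Pinsker's inequality gives
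$$R(\hat g)\ge\frac{\eta^2}{12SD}\sum_x1\{\hat\sigma_x\ne\sigma_x\}.$$
Sample laws that differ in one sign have Kullback–Leibler divergence $\frac n{SD}\eta\log\frac{1+\eta}{1-\eta}\le\frac{3n\eta^2}{SD}\le\frac12$. Their total variation distance is therefore at most $1/2$. Under uniformly random signs, each $\hat\sigma_x$ errs with probability at least $1/4$. The average risk is at least $\eta^2/48$. ∎

**Proof of Proposition 5.** Let $\Phi_+$ and $\Phi_-$ be the logistic and standard normal CDFs. For $\sigma=\pm$, $\mu\ge0$, $a\in\mathbb R$ and $s>0$, put
$$g(z,1)=\Phi_+(z-\sigma\mu),\qquad g(z,0)=\Phi_\sigma((z-a)/s).$$
For each $\sigma$, membership of a point in the subgraph is a linear inequality in $(\mu,a,s)$. So the class has finite pseudo-dimension. The Kolmogorov distance $\kappa$ between the logistic and normal families is positive, since a nondegenerate weak limit of normal laws is normal. By (1), every $g$ with the wrong $\sigma$ has $R(g)\ge c:=\kappa^3/3$.

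Let $\nu_x$ be the law of $f(q,x)$, and give the truth $\mu=0$. Write $nL_n=A(\sigma\mu)+B(\sigma,a,s)$, where $A$ and $B\ge0$ collect the observations with $X_i=1$ and $X_i=0$, respectively. The function $A$ is convex and differentiable, with
$$A'(0)=\sum_i1\{X_i=1\}\{\nu_1(Y_i,\infty)-\pi\},\qquad \pi=\int\Phi_+\,d\nu_1\in(0,1).$$
By continuity of $f$, the support of $\nu_1$ is an interval. So $\nu_1(y,\infty)=\pi$ for at most one $y$. Each summand is therefore zero with probability exactly $1/2$, and takes no value with larger probability. By independence, $\mathbb P(A'(0)=0)\le1/2$.

The law of $A$ does not depend on the true $(\sigma,a,s)$. Choose the true sign $\sigma_0$ so that $\sigma_0A'(0)>0$ with probability at least $1/4$. On this event, every member with $\sigma=\sigma_0$ has $nL_n\ge A(0)$, whereas $\inf_{\mu\ge0}A(-\sigma_0\mu)<A(0)$.

Choose the true location $a$ outside the atoms of $\nu_0$. When $X_i=0$, write $Y_i=a+sW_i$ with $W_i\sim\Phi_{\sigma_0}$. As $s\to0$, dominated convergence gives $B(-\sigma_0,a,s)\to0$ almost surely. For a small enough true scale $s$, therefore, $\inf_{\mathcal G}nL_n<A(0)$ on a subevent of probability at least $1/5$. ∎

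Corollary 6 rests on the following approximation lemma.

**Lemma 9.** *Let $0<\eta\le1/18$, and suppose each section of $F$ is within $\eta$ of $\mathcal H$ in supremum norm. Suppose a continuous distribution function $\tau$ satisfies $F\le S_0\tau$, $1-F\le S_0(1-\tau)$ and*
$$F(z',x)-F(z,x)\le S_0\{\tau(z')-\tau(z)\}+\eta\qquad(z<z').$$
*If $m=2^k\ge S_0/\eta$, then some $h\in\mathcal G(\mathcal H,m)$ satisfies Condition 1 with $\epsilon=6\eta$. It also satisfies the first part of Condition 2 with $\zeta(\omega,x)=\tau^{-1}(\omega)$ and $S=12\eta m$.*

**Proof.** For $0<j<m$, put $F_j=F(\tau^{-1}(j/m),\cdot)$ and $F_j^*=3\eta+(1-6\eta)F_j$. Put $F_0=F_0^*=0$ and $F_m=F_m^*=1$. Choose heads with $|a_j-F_j^*|\le\eta$. The $F_j^*$ are nondecreasing in $j$, and the median is 1-Lipschitz in the maximum norm. So $|\tilde a_j-F_j^*|\le\eta$ by induction. Let $h(z,x)=A(\tau(z),x)$.

Suppose $j/m\le\tau(z)\le(j+1)/m$ and $l\in\{j,j+1\}$. Then $|F(z)-F_l|\le2\eta$, so $|\tilde a_l-F(z)|\le6\eta$. It follows that $|h-F|\le6\eta$ and that $w(\omega,x)=\partial_\omega A(\omega,x)\le12\eta m$.

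For $0<l<m$ we have $\tilde a_l\ge2\eta+F_l/2\ge F(z)/2$. Hence $F\le2h$ when $j\ge1$. When $j=0$, we have $h=m\tau\tilde a_1\ge2S_0\tau\ge F$. Symmetrically, $1-F\le2(1-h)$. These bounds give Condition 1. ∎

**Proof of Corollary 6.** We use two published results.

- A ReLU architecture with $W$ weights and depth $L$, with skip connections allowed, has pseudo-dimension $O(WL\log W)$ (Bartlett, Harvey, Liaw and Mehrabian, 2019).
- A function in a Hölder-$p$ ball on $[0,1]^M$ can be approximated within $O(L^{-2p/M})$ in supremum norm by a ReLU network of width $25M+31$ and depth $L$ (Siegel, 2023, applied to $B^p_{\infty,\infty}$).

In both parts, take $m$ to be the smallest power of two with $m\ge S_0/\eta$. Then Lemma 9 gives $S\le24S_0$. For $l\le r$,
$$\operatorname{median}(l,a,r)=l+(a-l)_+-(a-r)_+ .$$
So every section of $\mathcal G(\mathcal H,m)$ is computed by a single architecture, consisting of $k$ heads followed by $O(k)$ further weights and layers. The weights of those layers select the bisection path and the interpolation coefficient.

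(a) Let $L=\lceil n^{1/(4\alpha+2)}\rceil$. Approximate each node function on a fixed cube that contains a neighborhood of its possible inputs, and compose the approximations along the tree. The node functions are Lipschitz, so the total error is at most a constant multiple $\eta$ of $L^{-2\alpha}$. Let $\mathcal H$ be this architecture, which has $O(L)$ weights and layers. The domination assumption implies the hypotheses of Lemma 9 on $\tau$. We have $k=O(\log n)$, so
$$D=O\big(kL(L+k)\log(kL)\big)=O(L^2\log^2n).$$
Substituting into $r_n$ gives the claim.

(b) Split $[0,1]^d$ into $J^d$ equal cubes, with $J=\lceil n^{1/(2p+d)}\rceil$, and use polynomials of degree less than $p$. On each cube, interpolate at a rescaled copy $x_1,\dots,x_M$ of a fixed unisolvent set. The Lagrange functions $B_l$ are uniformly bounded. For a constant multiple $\eta$ of $J^{-p}$, Taylor's theorem gives
$$\Big|F(z,x)-\sum_lB_l(x)F(z,x_l)\Big|\le\eta/2 .$$

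Let $\tau$ be the average of the $M+2$ functions $F(\cdot,x_l)$, $\sup_xF(\cdot,x)$ and $\inf_xF(\cdot,x)$, with $x$ ranging over the cube. The last two are continuous distribution functions, being uniform limits of maxima and minima over finite nets. They yield the two tail inequalities in Lemma 9, and the display yields the increment inequality, with $S_0$ depending only on $p$ and $d$.

Apply the lemma on each cube, and let $\zeta(\omega,x)=\tau^{-1}(\omega)$ for the $\tau$ of the cube containing $x$. On one cube, a slice is a ReLU network in the monomials with $O(k)$ weights and layers. Pseudo-dimension is subadditive over cubes, so $D=O(J^dk^2\log k)$ with $k=O(\log n)$. Substituting into $r_n$ completes the proof. ∎
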